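# The Worst-Case Error of Voting on Prescribed Subsamples

Claude

*Autonomous unpublished manuscript*

**Abstract**

In realizable PAC learning, train $T$ consistent classifiers on prescribed, possibly overlapping, parts of a sample and combine them by any Boolean rule. We determine the worst-case error, over classes of VC dimension at most $d$ and over each voter's rule for choosing a consistent classifier, up to a factor polynomial in $T$. The formula holds for all $d\ge2$, all sample sizes and all failure probabilities $\delta\le1/2$. It depends on the subsamples only through their sizes and the sizes of their pairwise differences. For weighted threshold votes the constants do not depend on $T$, provided that the threshold may shift slightly and, in the lower bound, $\delta\ge2^{-d}$. In particular, a fixed scheme built from equal blocks is an optimal learner if and only if no coalition that can force a mistake has nested samples.

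## 1 Preliminaries, Notation, Voting Schemes

### 1.1 Basic Notation

Let $P$ be a probability measure on a standard Borel space $\mathcal X$, and let $S=(X_1,\dots,X_n)\sim P^n$. For $I\subseteq[n]$, put $S_I\doteq(X_i)_{i\in I}$. Classifiers are subsets of $\mathcal X$, and $\mathcal H$ is a class of VC dimension at most $d$, where $d\ge1$ is an integer. All maps are assumed measurable, and all random sets jointly measurable. The failure probability is $\delta\in(0,1/2]$, and
$$K\doteq\log(1/\delta).$$

The letters $C,c$ stand for positive universal constants that may vary between occurrences, and $\asymp$ means equality up to such constants. Put $\operatorname{Log}y\doteq\max\{1,\log y\}$. Its $\ell$-fold iterate is $\operatorname{Log}^{(\ell)}$, and $\operatorname{Log}^{(\infty)}\doteq1$. The least $\ell\ge1$ with $\operatorname{Log}^{(\ell)}y=1$ is $\log^*y$.

### 1.2 Consistent Selectors

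The sample is labeled by a target $f^\star\in\mathcal H$. A *design* is a list of index sets $I_1,\dots,I_T\subseteq[n]$, fixed before the data are drawn. Voter $t$ sees the labeled subsample $S_{I_t}$ and applies a *selector*, which returns some $h_t\in\mathcal H$ consistent with that subsample. Selectors may differ between voters and may depend on the order of their input.

Let $E_t\doteq h_t\Delta f^\star$. Our upper bounds use three facts: $E_t$ is a function of $S_{I_t}$, it contains no point of $S_{I_t}$, and it belongs to $\mathcal H^\star\doteq\{h\Delta f^\star\mid h\in\mathcal H\}$, a class of VC dimension at most $d$. They therefore also cover repeated points and, after conditioning on the seeds, randomized selectors and random designs.

**Voting Rules**

A *rule* is a function $\phi:\{0,1\}^T\to\{0,1\}$, applied pointwise to $h_1,\dots,h_T$. Let $\mathcal E$ be the error region of the resulting classifier. A *coalition* is a set $J\subseteq[T]$. It is *decisive* if, for some label $y$, the rule outputs $1-y$ when exactly the voters in $J$ vote $1-y$. For majority with $T$ odd, this means $|J|>T/2$.

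For a given design and rule, $\operatorname{Err}(d,\delta)$ is the infimum of those $\varepsilon$ such that
$$\Pr[P(\mathcal E)>\varepsilon]\le\delta$$
for all choices of $\mathcal X,\mathcal H,f^\star,P$ and the selectors. The scheme is *optimal* if $\operatorname{Err}(d,\delta)=O((d+K)/n)$. No learner has a better worst-case rate [EHKV89].

Given a probability vector $\pi$ on $[T]$, we also consider
$$\mathcal E_\theta\doteq\Big\{x\ \Big|\ \sum_t\pi_t\mathbb 1_{E_t}(x)\ge\theta\Big\},$$
and define $\operatorname{Err}_\theta(d,\delta)$ with $\mathcal E_\theta$ in place of $\mathcal E$. However ties are broken, the $\pi$-weighted majority satisfies $\mathcal E_{3/4}\subseteq\mathcal E\subseteq\mathcal E_{1/2}$.

### 1.3 The Overlap Program

Add a dummy voter $0$ with $I_0\doteq\varnothing$. Call $w\in(0,1]$ *feasible* for a coalition $J$ if there are numbers $u_t\ge1$, $t\in J$, such that, with $u_0\doteq1/w$,
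$$w\,u_t\,|I_t\setminus I_s|\le d\log(eu_s)+K\qquad\text{for all }t\in J,\ s\in J\cup\{0\}.\tag{1}$$
Decreasing $w$ preserves feasibility. Let $\Lambda(J)$ be the supremum of the feasible values.

Here $w$ represents the mass of a mistake common to the coalition, and $wu_t$ the mass of the region within which voter $t$ can locate that mistake from its own data. For a single voter, eq. (1) with $u_t=1$ is the classical bound for a consistent classifier [BEHW89].

**Theorem 1.1.** *For every design, every rule, every $d\ge2$ and every $\delta\in(0,1/2]$,*
$$\frac cT\max_{J\text{ decisive}}\Lambda(J)\ \le\ \operatorname{Err}(d,\delta)\ \le\ CT^{16}\max_{J\text{ decisive}}\Lambda(J).$$

For threshold votes the number of voters can be removed from the constants. Put $\Lambda_\theta\doteq\max\{\Lambda(J)\mid\pi(J)\ge\theta\}$.

**Theorem 1.2.** *Fix a design, weights $\pi$, and $0<\eta<\theta\le1-\eta$. For every $d\ge1$ and $\delta\in(0,1/2]$,*
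$$\operatorname{Err}_\theta(d,\delta)\le C\eta^{-16}\Lambda_{\theta-\eta}.$$
*If $d\ge2$ and $2^{-d}\le\delta\le1/2$, then also*
$$\operatorname{Err}_\theta(d,\delta)\ge c\eta\,\Lambda_{\theta+\eta}.$$

Both lower bounds are attained under the uniform distribution by unions of $\lfloor d/2\rfloor$ intervals, or by their complements. Thus one problem is essentially the hardest for all designs. In general the lower bounds use selectors that depend on the voter. We have not optimized the exponent 16.

### 1.4 Earlier Work

Previous results treat particular designs. Simon [Sim15] obtained iterated-logarithm rates for majority votes, with constants exponential in the number of voters. Hanneke [Han16] gave the first optimal design, using recursion. Larsen [Lar23] proved that bagging is optimal with $O(\log(n/\delta))$ bootstrap samples. Aden-Ali, Høgsgaard, Larsen and Zhivotovskiy [AAHLZ24] showed that three disjoint blocks are optimal in expectation, whereas three nested prefixes can lose a factor $\log\log(n/d)$. Rawal [Raw26] proved that three disjoint blocks are optimal with high probability, and a shorter proof appears in [RZ26].

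Our proofs borrow from these works. Applying the $\varepsilon$-net theorem inside a region determined by another voter is the idea of [Sim15]. It yields an inequality like eq. (1) without the factor $u_t$ on the left. Working with level sets of inclusion probabilities comes from [AAHLZ24], and conditioning on anchor points comes from [Raw26]. We account for the anchors through mutual information, in the manner of the pinning lemma [Mon08, RT12]. Our lower bound extends the example for nested prefixes in [AAHLZ24].

### 1.5 Consequences

We first solve eq. (1) in the cases that arise most often.

**Lemma 1.3.** *Every coalition has $\Lambda(J)\ge\min\{1,(d+K)/n\}$. Moreover, for $m>0$ and $\ell\ge1$:*

*(a) If $J$ contains $s,t$ with $\min\{|I_s\setminus I_t|,|I_t\setminus I_s|\}\ge m$, then $\Lambda(J)\le(d+K)/m$.*

*(b) If $J$ contains $t_1,\dots,t_\ell$ with $|I_{t_j}\setminus I_{t_{j+1}}|\ge m/j^2$ for $1\le j\le\ell$, where $t_{\ell+1}\doteq0$, then*
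$$\Lambda(J)\le\frac{4\big(d\operatorname{Log}^{(\ell)}(m/d)+K\big)}m.$$

*(c) If the sets $I_t$, $t\in J$, form a chain under inclusion with at most $\ell$ distinct members, then*
$$\Lambda(J)\ge\min\Big\{1,\frac{d\operatorname{Log}^{(\ell)}(n/d)}{2n}\Big\}.$$

*Proof.* The first claim follows by taking all $u_t=1$.

For (a), we may assume $u_t\ge u_s$. Then eq. (1) gives $wm\le(d\log(eu_t)+K)/u_t\le d+K$.

For (b), let $w$ be feasible and put $z\doteq wm/d$. We may assume $z\ge4(1+K/d)$, since otherwise the bound holds. Set $v_j\doteq zu_{t_j}/(4j^2)$. Then eq. (1) gives
$$4v_j\le1+K/d+\log u_{t_{j+1}}.$$
Suppose $v_j\ge\max\{j,1+K/d\}$, as is true for $j=1$. Then $u_{t_{j+1}}\ge e^{3v_j}$, and for $j<\ell$,
$$v_{j+1}\ge e^{3v_j}/(j+1)^2\ge e^{v_j}\ge v_j+1.$$
So the supposition holds for every $j\le\ell$. At the last step, $e^{v_\ell}\le u_0=m/(dz)\le m/d$. Taking logarithms $\ell$ times gives $z/4\le v_1\le\operatorname{Log}^{(\ell)}(m/d)$.

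For (c), put $y_0\doteq n/d$ and $y_j\doteq\operatorname{Log}y_{j-1}$. If $y_\ell=1$, the first claim suffices. Otherwise $y_0>\dots>y_\ell>1$. Take $w=y_\ell/(2y_0)$, and give $u_t=y_j/y_\ell$ to the voters holding the $j$-th smallest set. For such a voter, eq. (1) is nontrivial only if $I_s\subsetneq I_t$, and then
$$wu_tn/d=y_j/2\le y_j-\log y_\ell=\log(y_{j-1}/y_\ell)\le\log u_s.\qquad\square$$

**Corollary 1.4.** *Split the sample into $M$ equal blocks, and let each $I_t$ be a nonempty union of blocks. Suppose that the rule respects unanimous votes. Let $\ell$ be the least number of distinct sets in a decisive coalition whose sets form a chain, with $\ell=\infty$ if there is none. For $d\ge2$, up to factors depending only on $M$ and $T$, the error $\operatorname{Err}(d,\delta)$ equals*
$$\min\Big\{1,\frac{d\operatorname{Log}^{(\ell)}(n/d)+\log(1/\delta)}n\Big\}.$$
*In particular, a fixed scheme of this kind is optimal if and only if no decisive coalition is a chain.*

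*Proof.* Apply theorem 1.1 and lemma 1.3 with $m=n/M$. Part (a) handles coalitions that are not chains, and parts (b) and (c) handle chains. □

The passage from expectation to high probability, conjectured for three blocks in [AAHLZ24], holds for every scheme with boundedly many voters. It is known to fail for one-inclusion learners [ACSZ23].

**Corollary 1.5.** *For every design and rule, and every $d\ge2$,*
$$\operatorname{Err}(d,\delta)\le CT^{17}(1+K/d)\operatorname{Err}(d,1/2).$$
*Hence a scheme with bounded $T$ and worst-case expected error $O(d/n)$ is optimal.*

*Proof.* If $w$ is feasible at $\delta$, then $w/(1+K/d)$ is feasible at $1/2$ with the same $u_t$, $t\in J$. Apply theorem 1.1 twice. Markov's inequality bounds $\operatorname{Err}(d,1/2)$ by twice the worst-case expected error. □

The remaining consequences have universal constants, however many voters there are.

**Corollary 1.6.** *(a) Suppose that every coalition of weight at least $3/8$ contains $s,t$ with $|I_s\setminus I_t|,|I_t\setminus I_s|\ge m$. Then the weighted majority has $\operatorname{Err}(d,\delta)\le C(d+K)/m$.*

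*(b) Suppose that $T\ge3$, that all $|I_t|=m$, and that $0<b/2\le|I_s\setminus I_t|\le2b$ for $s\ne t$. For $d\ge2$ and $2^{-d}\le\delta\le1/2$, the unweighted majority has*
$$\operatorname{Err}(d,\delta)\asymp\min\Big\{1,\ \frac db,\ \frac dm\operatorname{Log}\frac md\Big\}.$$

*(c) Suppose that $T$ divides $n$ and $I_t=[tn/T]$. For $d\ge2$, the unweighted majority has*
$$c\min\Big\{1,\frac{d\operatorname{Log}^{(T)}(n/d)}n\Big\}\le\operatorname{Err}(d,\delta)\le C\,\frac{d\operatorname{Log}^{(\lceil T/8\rceil)}(n/d)+K}n.$$

*Proof.* Part (a) is theorem 1.2 with $(\theta,\eta)=(1/2,1/8)$, together with lemma 1.3(a). The upper bound in (b) follows in the same way, using also lemma 1.3(b) with $\ell=1$.

For both lower bounds, take $(\theta,\eta)=(3/4,1/4)$, $\delta=1/2$ and $J=[T]$. Decreasing $\delta$ only increases the error. In (b), half of the displayed minimum is feasible with all $u_t=1$. In (c), use lemma 1.3(c).

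For the upper bound in (c), take $(\theta,\eta)=(1/2,1/4)$ and a coalition $J$ of size $h\ge T/4$. Put $\ell\doteq\lceil h/2\rceil$ and $g_j\doteq\lceil h/(4j^2)\rceil$. The integer $\sum_{j\le\ell}g_j$ is less than $\ell+0.42h<h+1$, so it is at most $h$. List $J$ in decreasing order, let $t_1$ be its first member, and advance $g_j$ places to pass from $t_j$ to $t_{j+1}$ for $j<\ell$. These voters satisfy lemma 1.3(b) with $m=n/16$. □

Part (a) contains the theorems of [Han16, Raw26, RZ26]. In Hanneke's design, the three top-level branches have weight $1/3$ each, and subsamples from different branches differ by at least $\lfloor n/4\rfloor$ indices in both directions.

It also covers bagging with any $T\ge3$ bootstrap samples of size $n$. By the bounded differences inequality, a given pair has both differences at least $n/10$ except with probability $Ce^{-cn}$. By Markov's inequality, fewer than $1/16$ of the pairs fail, except with probability $Ce^{-cn}$. A coalition of weight at least $3/8$ contains more than $1/16$ of all pairs, so (a) applies. The exceptional probability is below $\delta/2$ unless the bound is trivial.

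Part (b) shows that the majority of the $T$ classifiers fitted in $T$-fold cross-validation has error of order $\frac dn\min\{T,\operatorname{Log}(n/d)\}$ when $n\ge d$. Part (c) shows that $8\log^*(n/d)$ equally spaced prefixes suffice for optimality, and that $\log^*(n/d)-O(1)$ are necessary.

## 2 Main Results

We now prove theorems 1.1 and 1.2. The upper bound extracts a solution of eq. (1) from any instance on which the vote does badly. The lower bound builds such an instance from any solution.

### 2.1 The Upper Bound

Write $\mathsf I$ for mutual information. For a random $U\in\mathcal X^m$ and another random variable $W$, put
$$\mathsf D(U\mid W)\doteq\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(U\mid W)\,\big\|\,P^m\big).$$
The chain rule gives
$$\mathsf D(U\mid W,W')=\mathsf D(U\mid W)+\mathsf I(U;W'\mid W).\tag{2}$$
In particular, $\mathsf D$ increases with the conditioning.

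We quote the following relative form of the $\varepsilon$-net theorem [Raw26, Lemma 2.3]. Suppose that $U\sim P^m$, that $A(U)\in\mathcal H^\star$ contains no point of $U$, and that $F$ is a fixed set. Then, for $0<y\le P(F)$,
$$\Pr[P(A(U)\cap F)\ge y]\le\exp\big(C_0d\log(eP(F)/y)-c_0my\big),\tag{3}$$
with universal $C_0,c_0>0$.

**Lemma 2.1.** *Let $(U,W)$ have any joint law, with $U\in\mathcal X^m$. Let $F=F(W)$ satisfy $P(F)\le\beta$, and let $A=A(U,W)\in\mathcal H^\star$ avoid $U$ for all values of its arguments. Then*
$$\mathbb E\,P(A\cap F)\le\frac Cm\Big(d\log(e+m\beta/d)+\mathsf D(U\mid W)\Big).$$

*Proof.* Fix $W$, and first let $U\sim P^m$. Put $\xi\doteq c_0mP(A\cap F)$ and $L\doteq d\log(e+m\beta/d)$. For $y\ge d/m$ we have $d\log(eP(F)/y)\le2L$. Hence eq. (3) gives $\Pr[\xi\ge(c_0+2C_0)L+v]\le e^{-v}$ for $v\ge0$, and so $\log\mathbb Ee^{\xi/2}\le CL$. Under any other law $Q$ of $U$, the Donsker–Varadhan inequality gives $\mathbb E_Q\xi/2\le CL+\mathrm{KL}(Q\|P^m)$. Take $Q=\operatorname{Law}(U\mid W)$ and average over $W$. □

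**The Conditioned Experiment**

Let $\mathcal E$ be either the error region of a rule or one of the regions $\mathcal E_\theta$. Suppose that, for some $w\in(0,1]$,
$$\Pr_{S\sim P^n}[P(\mathcal E)\ge w]\ge\delta.\tag{4}$$
Through the proof of proposition 2.5, $S$ has the law $P^n$ conditioned on this event. This law has divergence at most $K$ from $P^n$. By the chain rule,
$$\mathsf D(S_I\mid S_{I'})\le K\qquad\text{whenever }I\cap I'=\varnothing.\tag{5}$$
Given $S$, draw a *test point* $x$ from $P(\cdot\mid\mathcal E)$. Its conditional density with respect to $P$ is at most $1/w$.

We measure how well each voter can locate $x$ with a little help. A *hint* is a random variable $Y$ generated from $S$ by a Markov kernel. The test point is always conditionally independent of all hints given $S$. A *$t$-guess* is a set $G=G(S_{I_t},Y)$. Its *size* is the essential supremum of $P(G)/w$, and its *cost* is $\mathsf I(Y;S\mid S_{I_t})$.

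Size is subadditive under unions of $t$-guesses. So is cost, if the hints are conditionally independent given $S$, because then $\mathsf I(Y_2;S\mid S_{I_t},Y_1)\le\mathsf I(Y_2;S\mid S_{I_t})$.

Let $\Gamma$ be a set determined by $S$ and some hints. Define the *censored point* $z$ to be $x$ if $x\in\Gamma$, and a symbol $*$ otherwise. For a function $W$ of $S$ and the hints, let $g_W$ be the $P$-density of the part of $\operatorname{Law}(z\mid W)$ lying on $\mathcal X$. Then $0\le g_W\le1/w$ and $\int g_W\,dP\le1$. Put
$$R(W)\doteq\mathbb E\Big[\mathbb 1_\Gamma(x)\log\frac1{wg_W(x)}\Big]\ge0.$$

**Lemma 2.2.** *If $h\ge0$ is determined by $W$ and $\int h\,dP\le1$, then*
$$\max\{R(W),\ \mathsf I(z;S\mid W)\}\le1+\mathbb E\Big[\mathbb 1_\Gamma(x)\log\frac1{wh(x)}\Big].\tag{6}$$
*In particular $R(W)$ is finite. For any function $U$ of $S$,*
$$R(W)\le1+R(W,U)+\mathsf I(z;U\mid W).\tag{7}$$

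*Proof.* With $f\doteq\int g_W\,dP$, Jensen's inequality gives $\int g_W\log(h/g_W)\,dP\le f\log(1/f)\le1$. This proves the bound on $R(W)$, and $h=1$ shows finiteness.

Next, $\mathsf I(z;S\mid W)$ is at most the expected divergence of the law of $z$, given $S$ and all hints, from any subprobability measure determined by $W$. Use the measure with mass $1/2$ at $*$ and density $h/2$ on $\mathcal X$. The conditional density of $z$ is at most $1/w$, so eq. (6) follows.

Finally, the contribution of $\mathcal X$ to $\mathsf I(z;U\mid W)$ is exactly $R(W)-R(W,U)$. The contribution of $*$ has the form $\mathbb E[p'\log(p'/p)]$ with $p,p'\in[0,1]$, and is at least $-1$. This proves eq. (7). □

The next lemma is the central step. Suppose that voter $s$ can locate the test point. If voter $t$ has enough data that $s$ lacks, then $t$ can also locate the test point whenever it errs there. The new guess can be far smaller than the old one, and it needs almost no help.

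**Lemma 2.3.** *There is a universal $\kappa_0>0$ with the following property. Let $t\in[T]$ and $s\in[T]\cup\{0\}$ satisfy $m\doteq|I_t\setminus I_s|\ge1$. Let $F$ be an $s$-guess with hint $Y$, cost at most $d$, and size at most $e^r$, where $r\ge1$. Put*
$$a\doteq\frac{dr+K}{mw}.$$

*(i) We have $\Pr[x\in F\cap E_t]\le C\sqrt a$.*

*(ii) If $0<\kappa\le\kappa_0$ and $a\le1/\kappa$, there is a $t$-guess $G$ of size at most $\kappa^{-8}$ and cost at most $\sqrt\kappa\,d$ such that*
$$\Pr[x\in(F\cap E_t)\setminus G]\le\kappa.$$
*Its hint is generated from $(S,Y)$ and fresh randomness.*

*Proof.* Write
$$U\doteq S_{I_t\setminus I_s},\qquad S_\cap\doteq S_{I_t\cap I_s},\qquad B\doteq dr+K,\qquad b\doteq\frac d{mw}\le a.$$
By eqs. (2) and (5), $\mathsf D(U\mid S_{I_s},Y)\le K+d$. Lemma 2.1 therefore gives
$$\Pr[x\in F\cap E_t]\le\frac{\mathbb EP(F\cap E_t)}w\le C\big(a+b\log(e+1/b)\big).$$
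This is at most $C\sqrt a$ when $a\le1$, and (i) is trivial otherwise.

For (ii), let $\Gamma\doteq F\cap E_t$ and $q\doteq\lceil\kappa d\rceil\le d$. Given $(S,Y)$, draw independent copies $z_1,\dots,z_q$ of the censored point $z$. Let $j$ be independent and uniform on $\{0,\dots,q-1\}$. The new hint is
$$V\doteq(j,z_1,\dots,z_j).$$
The tuples $(S,Y,V,z)$ and $(S,Y,V,z_{j+1})$ have the same law. Hence, for functions $W_0,W_1$ of $(S,Y)$, the chain rule reads
$$\mathsf I(z_1,\dots,z_q;W_1\mid W_0)=q\,\mathsf I(z;W_1\mid W_0,V).\tag{8}$$

*Step 1: the anchors reveal little about $U$.* Apply eq. (6) with $W=(S_{I_s},Y,V)$ and $h=\mathbb 1_F/(we^r)$. With eq. (8), this gives
$$\mathsf I(z_1,\dots,z_q;S\mid S_{I_s},Y)\le q(1+r)\le2dr.$$
Thus $\mathsf D(U\mid S_{I_s},Y,z_1,\dots,z_q)\le3B$. Dropping part of the conditioning gives $\mathsf D(U\mid S_\cap,z_1,\dots,z_q)\le3B$. From now on let $W\doteq(S_\cap,V)$. By eqs. (2) and (8),
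$$\mathsf D(U\mid W)\le3B,\qquad\mathsf I(z;U\mid W)\le\frac{3B}q\le\frac{3B}{\kappa d}.\tag{9}$$

*Step 2: a density that voter $t$ can compute.* The pair $(W,U)$ carries the same information as $(S_{I_t},V)$. Put
$$R\doteq R(W,U),\qquad\bar r\doteq1+R+\frac{3B}{\kappa d},\qquad\lambda\doteq\log\frac1{wg_W}\in[0,\infty].$$
By eqs. (7) and (9), $\mathbb E[\mathbb 1_\Gamma(x)\lambda(x)]\le\bar r$. Define
$$\psi\doteq(1+\lambda/\bar r)^{-3},\qquad Z\doteq\int_{E_t}\psi\,dP,\qquad h\doteq\mathbb 1_{E_t}\psi/Z,$$
with $h=0$ if $Z=0$. Then $h$ is determined by $(S_{I_t},V)$. Almost surely on $\{x\in\Gamma\}$ we have $\lambda(x)<\infty$ and, by absolute continuity of the conditional law of $x$, also $Z>0$.

For $y\ge0$, the set $\{\lambda\le y\bar r\}$ is determined by $W$ and has mass at most $we^{y\bar r}$. Moreover,
$$\psi=\int_0^\infty\mathbb 1\{\lambda\le y\bar r\}\,\frac{3\,dy}{(1+y)^4}.$$
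Apply lemma 2.1 to each of these sets, with $A=E_t$ and the bound in eq. (9), and integrate over $y$. We obtain
$$\frac{\mathbb EZ}w\le C\big(b\log(e+1/b)+b\bar r+a\big)\le\frac{C(1+R)}{\kappa^2}.\tag{10}$$
The last inequality uses $b\log(e+1/b)\le b+1$, the identity $b\bar r=b(1+R)+3a/\kappa$, and $b\le a\le1/\kappa$.

*Step 3: closing the estimate.* Let $N\doteq1/(wh(x))$ on $\{x\in\Gamma\}$, and $N\doteq0$ otherwise. On that event, $N=(Z/w)(1+\lambda(x)/\bar r)^3$. Hölder's inequality gives
$$\mathbb EN^{1/4}\le(\mathbb EZ/w)^{1/4}\big(\mathbb E[\mathbb 1_\Gamma(x)(1+\lambda(x)/\bar r)]\big)^{3/4}\le(8\,\mathbb EZ/w)^{1/4}.\tag{11}$$
By eq. (6), Jensen's inequality and eq. (10),
$$R\le1+4\log(1+\mathbb EN^{1/4})\le C+\log(1+R)+2\log(1/\kappa).$$
Since $R$ is finite, it follows that $R\le C\log(1/\kappa)$. For small enough $\kappa_0$, eqs. (10) and (11) now give $\mathbb EN^{1/4}\le1/\kappa$.

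Take $G\doteq\{h\ge\kappa^8/w\}$. Its size is at most $\kappa^{-8}$, and
$$\Pr[x\in\Gamma\setminus G]=\Pr[N^{1/4}>\kappa^{-2}]\le\kappa.$$
If $q=1$, then $V$ is constant and the cost is zero. Otherwise $q\le2\kappa d$. By eq. (8), and by eq. (6) applied to the density $g_{(W,U)}$,
$$\mathsf I(V;S\mid S_{I_t})\le q\,\mathsf I(z;S\mid S_{I_t},V)\le q(1+R)\le C\kappa d\log(1/\kappa).$$
This is at most $\sqrt\kappa\,d$ for small enough $\kappa_0$. □

The guess supplied by lemma 2.3 depends on $s$, whereas eq. (1) needs a single $u_t$ that works against every $s$. We obtain it by giving each voter, at each scale, a guess that no further small guess improves much.

Fix $\eta\in(0,1)$. Let $\gamma_0\doteq c_1\eta^4$ for a sufficiently small universal $c_1$, and put $\gamma_{i+1}\doteq\gamma_i^2$. Call a guess *$i$-small* if its size is at most $\gamma_i^{-32}$ and its cost is at most $\gamma_i^2d$.

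For $t\in[T]$ and $i\ge0$, construct $G_{t,i}$ as follows. If $\gamma_i^{-32}\ge1/w$, take $G_{t,i}=\mathcal X$. Otherwise start from the empty set. While some $i$-small $t$-guess would increase the probability of containing $x$ by more than $\gamma_i$, add it to the union. All the hints, over all steps, voters and scales, are drawn conditionally independently given $S$.

There are at most $1/\gamma_i$ steps. Thus $G_{t,i}$ has size at most $\gamma_i^{-33}$ and cost at most $\gamma_id$. The stopping rule ensures that
$$\Pr[x\in G\setminus G_{t,i}]\le\gamma_i\tag{12}$$
for every $i$-small $t$-guess $G$ whose hint is conditionally independent of that of $G_{t,i}$ given $S$.

Define the random variables
$$j_t\doteq\min\{i\mid x\in G_{t,i}\},\qquad u_t\doteq1/\gamma_{j_t},\qquad r_t\doteq34\log u_t\qquad(t\in[T]),$$
and put $r_0\doteq\log(e/w)$. For $t\in[T]$ and $s\in[T]\cup\{0\}$, call $(t,s)$ *bad* if
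$$\gamma_0^4\,w\,u_t^2\,|I_t\setminus I_s|\ge dr_s+K.\tag{13}$$

**Lemma 2.4.** *For all such $t,s$ and all $i\ge0$,*
$$\Pr[x\in E_t,\ j_t=i,\ (t,s)\text{ is bad}]\le2\sqrt{\gamma_i}.$$

*Proof.* We may assume $m\doteq|I_t\setminus I_s|\ge1$, and in particular $s\ne t$. On the event in question,
$$\frac{dr_s+K}{mw}\le\gamma_0^4\gamma_i^{-2}.\tag{14}$$
If no possible value of $r_s$ satisfies eq. (14), the event is empty. Otherwise define an $s$-guess $F$ as follows. For $s=0$, take $F=\mathcal X$ and $r=r_0$. For $s\ne0$, let $i'$ be the largest index for which $r\doteq34\log(1/\gamma_{i'})$ satisfies eq. (14) in place of $r_s$, and take $F=\bigcup_{j\le i'}G_{s,j}$.

In both cases $F$ has size at most $e^r$ and cost at most $d$, and the event implies $x\in F\cap E_t$. The parameter $a$ of lemma 2.3 is at most $\gamma_0^4\gamma_i^{-2}$.

If $i=0$, lemma 2.3(i) bounds the probability by $C\gamma_0\le2\sqrt{\gamma_0}$.

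If $i\ge1$, apply lemma 2.3(ii) with $\kappa=\gamma_i^2=\gamma_{i-1}^4$. The resulting guess is $(i-1)$-small. Its hint uses only $S$, the hints of voter $s$ and fresh randomness, so eq. (12) applies. Since $j_t=i$ implies $x\notin G_{t,i-1}$, the probability is at most $\kappa+\gamma_{i-1}\le2\sqrt{\gamma_i}$. □

It remains to pass from most pairs to all pairs.

**Proposition 2.5.** *Assume eq. (4), and let $\pi$ be any probability vector on $[T]$. There are a sample and a point $x\in\mathcal E$ such that $J\doteq\{t\mid x\in E_t\}$ has a subset $J'$ with*
$$\pi(J\setminus J')\le\eta,\qquad\Lambda(J')\ge c\eta^{16}w.$$

*Proof.* Let $J_i\doteq\{t\in J\mid j_t=i\}$ and
$$\beta_i\doteq\sum_{t\in J_i}\pi_t\Big(\mathbb 1\{(t,0)\text{ is bad}\}+\sum_{s\in[T]}\pi_s\mathbb 1\{(t,s)\text{ is bad}\}\Big).$$
Lemma 2.4 gives $\mathbb E\beta_i\le4\sqrt{\gamma_i}$. We can therefore fix an outcome with $x\in\mathcal E$ and
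$$\sum_i\big(\gamma_i^{1/4}+3\beta_i\gamma_i^{-1/4}\big)\le13\sum_i\gamma_i^{1/4}\le26\gamma_0^{1/4}\le\eta.\tag{15}$$

Delete every group $J_i$ of weight less than $\gamma_i^{1/4}$, and every $t\in J$ for which $(t,0)$ is bad. In each group $J_i$ whose original weight is at least $\gamma_i^{1/4}$, averaging yields a voter $\rho_i\in J_i$ with
$$\pi\{s\mid(\rho_i,s)\text{ is bad}\}+\pi\{t\in J_i\mid(t,\rho_i)\text{ is bad}\}\le2\beta_i\gamma_i^{-1/4}.$$
Delete the voters counted on the left as well. Let $J'$ be what remains of $J$. By eq. (15), $\pi(J\setminus J')\le\eta$.

Take $t\in J'\cap J_i$ and $s\in J'$. Neither $(t,\rho_i)$ nor $(\rho_i,s)$ is bad, and $u_{\rho_i}=u_t$. Since $|I_t\setminus I_s|\le|I_t\setminus I_{\rho_i}|+|I_{\rho_i}\setminus I_s|$,
$$\gamma_0^4wu_t^2|I_t\setminus I_s|\le(dr_t+K)+(dr_s+K)\le(1+r_t)(dr_s+K).$$
Because $u_t\ge1/\gamma_0$ is large, $1+r_t\le u_t$. With $w'\doteq\gamma_0^4w/34$, we conclude that
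$$w'u_t|I_t\setminus I_s|\le d\log u_s+K.$$
The pair $(t,0)$ is not bad either, so $w'u_t|I_t|\le d\log(e/w')+K$. Thus $w'$ is feasible for $J'$. □

For $\mathcal E=\mathcal E_\theta$, the coalition $J'$ has weight at least $\theta-\eta$. This proves the upper bound in theorem 1.2. For the error region of a rule, $J$ is decisive. Taking $\pi$ uniform and $\eta=1/(2T)$ forces $J'=J$, and proves the upper bound in theorem 1.1.

### 2.2 The Lower Bound

Let $d\ge2$ and $k\doteq\lfloor d/2\rfloor\ge d/3$. Take $P$ uniform on $[0,1)$, let $\mathcal H$ consist of unions of at most $k$ half-open intervals, and let $f^\star=\varnothing$. This class has VC dimension $2k\le d$. The sample once more has law $P^n$.

Fix a nonempty coalition $J$ and a solution $(w,u)$ of eq. (1). We may replace each $u_t$ by $\min\{u_t,1/w\}$: if $u_s$ is reduced, the constraint for $(t,s)$ follows from that for $(t,0)$. Let $0<\tau\le\tau_0$, where $\tau_0\le1/180$ is a sufficiently small universal constant.

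Round each $\log(eu_t)$ down to a power of two. Let $p_1>\dots>p_\ell\ge1$ be the values that occur, and let *group $b$* consist of the voters with value $p_b$. Put the dummy voter in group $0$, and define the integer $p_0$ by
$$2^{-p_0}\le\tau w<2^{1-p_0}.$$
Then $p_1\le\log(e/w)\le0.7p_0$, so $p_b\le0.7p_{b-1}$ for every $b\ge1$. Choose one voter from each group $b$, and denote its index set by $\tilde I_b$. In particular $\tilde I_0=\varnothing$.

Divide $[0,1/2)$ into $k$ equal *cells*, also called $0$-intervals. Divide each $(b-1)$-interval into
$$N_b\doteq2^{p_{b-1}-p_b}\ge\max\{2,e^{p_{b-1}/5}\}$$
equal *$b$-intervals*. A $b$-interval has length $2^{p_b-p_0}/(2k)>\tau w/(2k)$.

To make different intervals independent, we associate with each $X_i$ a configuration $\Pi(X_i)$ of counts on the $\ell$-intervals. We require the counts to have the law of a Poisson process of intensity $2$, and the interval containing $X_i$ to have a positive count whenever $X_i<1/2$.

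Such a map $\Pi$ exists. The Poisson process is nonempty with probability $1-1/e>1/2$. On that event, mark a uniformly chosen point with probability $1/(2-2/e)$. The interval containing the marked point, read as $[1/2,1)$ if there is none, has the same law as the interval containing $X_i$. The relative position of $X_i$ within its interval is an independent uniform variable. Use it to sample the configuration conditionally on that interval being the marked one.

Call an interval *$I$-free* if none of the configurations $\Pi(X_i)$, $i\in I$, has a point in it. Such an interval contains no point of $S_I$.

Each index contributes to a $b$-interval a Poisson count with mean $\nu_b\doteq2^{p_b-p_0}/k\le3\tau w2^{p_b}/d$. If $t$ is in group $b\ge1$ and $s$ is in group $b'$, then $u_t\ge e^{p_b-1}$ and $\log(eu_s)\le2p_{b'}$. Hence eq. (1) gives
$$\nu_b|I_t\setminus I_s|\le9\tau\sigma_b(2p_{b'}+K/d),\qquad\sigma_b\doteq(2/e)^{p_b}.\tag{16}$$

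**The Selectors**

A voter $t$ in group $a\ge1$ acts separately in each cell. For $b=1,\dots,a-1$, it moves to the leftmost $(\tilde I_b\cap I_t)$-free $b$-interval inside its current interval. It then selects the leftmost $I_t$-free $a$-interval inside its current interval. If any search fails, it selects nothing in that cell. Its output is the union of the selected intervals. Voters outside $J$ output $\varnothing$. Each output belongs to $\mathcal H$, depends only on the voter's subsample, and is consistent with it.

Fix a cell $Q_0$. Let $Q_b$ be the leftmost $\tilde I_b$-free $b$-interval in $Q_{b-1}$, when it exists. A voter *succeeds* in the cell if $Q_\ell$ exists and lies in that voter's output.

**Lemma 2.6.** *For every nonempty $J'\subseteq J$, the probability that all voters of $J'$ succeed in a given cell is at least*
$$\exp\big(-C\tau|J'|(1+K/d)\big).$$

*Proof.* Let $I_b^-$ be the intersection of $\tilde I_b$ with all $I_t$ for $t\in J'$ in groups $b,\dots,\ell$. Let $I_b^+$ be the union of $\tilde I_b$ with all $I_t$ for $t\in J'$ in group $b$. By eq. (16),
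$$\nu_b|I_b^+\setminus I_b^-|\le18\tau|J'|\sigma_b(2p_b+K/d).\tag{17}$$

Let $\mathcal A_b$ be the event that $Q_{b-1}$ contains an $I_b^-$-free $b$-interval and that the leftmost one is also $I_b^+$-free. On this event, every index set between $I_b^-$ and $I_b^+$ leads to the same leftmost free interval, namely $Q_b$. Consequently all voters of $J'$ succeed on $\mathcal A_1\cap\dots\cap\mathcal A_\ell$.

Condition on $\mathcal A_1,\dots,\mathcal A_{b-1}$ and on $Q_1,\dots,Q_{b-1}$. The intervals rejected earlier lie outside $Q_{b-1}$. Inside $Q_{b-1}$, the indices in $\bigcup_{1\le b'<b}I_{b'}^+\supseteq\tilde I_{b-1}$ contribute no points, and the other indices retain their independent Poisson laws. By eq. (16), the $N_b$ subintervals are therefore independently $I_b^-$-free, each with probability at least
$$e^{-\nu_b|\tilde I_b\setminus\tilde I_{b-1}|}\ge e^{-9\tau\sigma_bK/d}\,e^{-18\tau p_{b-1}}.$$

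The function $v\mapsto1-(1-v)^{N_b}$ is increasing and concave on $[0,1]$, and vanishes at zero. Thus some subinterval is $I_b^-$-free with probability at least $e^{-9\tau\sigma_bK/d}(1-f_b)$, where
$$f_b\doteq(1-e^{-18\tau p_{b-1}})^{N_b}\le18\tau p_{b-1}\exp\big(-\tfrac12e^{p_{b-1}/10}\big).$$
Here we bounded one factor by $18\tau p_{b-1}$, and used $N_b-1\ge\frac12e^{p_{b-1}/5}$ and $18\tau\le1/10$ for the rest. Given the leftmost $I_b^-$-free subinterval, it is $I_b^+$-free with probability at least $\exp(-\nu_b|I_b^+\setminus I_b^-|)$.

The $p_b$ are distinct positive integers, so $\sum_bf_b\le C\tau$ and $\sum_b\sigma_bp_b\le C$. Multiply the conditional probabilities, using eq. (17) and $1-f_b\ge e^{-2f_b}$, which holds for small $\tau_0$. This gives the claim. □

*Proof of the lower bound in theorem 1.1.* Let $J$ be decisive. Complementing the class and the target if necessary, we may assume that it is decisive for the constant true label. If $J=\varnothing$, let every voter output the target; the rule then errs everywhere.

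Otherwise let $w$ be feasible for $J$, and take $\tau=c/T$. Call a cell *good* if all voters of $J$ succeed in it. In a good cell, exactly the voters of $J$ err on $Q_\ell$, so $Q_\ell\subseteq\mathcal E$. Cells are independent. For small $c$, lemma 2.6 shows that each is good with probability at least $\exp(-(1+K/d)/10)$.

If $K\le d$, this probability exceeds $0.8$. By Markov's inequality, at least half of the cells are good with probability at least $0.6>\delta$. If $K>d$, all cells are good with probability at least $e^{-K/10}>\delta$. In both cases $\Pr[P(\mathcal E)>\tau w/4]>\delta$. Letting $w$ approach $\Lambda(J)$ proves the bound. □

*Proof of the lower bound in theorem 1.2.* Here $K\le d$. Let $\pi(J)\ge\theta+\eta$, let $w$ be feasible for $J$, and take $\tau=c\eta$. For small $c$, lemma 2.6 with $J'=\{t\}$ shows that each voter of $J$ fails in a given cell with probability at most $\eta/10$.

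With probability at least $0.9$, the failing voters in that cell have total weight at most $\eta$. Then the successful voters have weight at least $\theta>0$, so $Q_\ell$ exists and lies in $\mathcal E_\theta$. With probability at least $0.8>\delta$, this happens in at least half of the cells, and $P(\mathcal E_\theta)>\tau w/4$. Letting $w$ approach $\Lambda(J)$ completes the proof. □

The lower bounds in corollary 1.6 need only one selector shared by all voters. In part (b) there is a single group, so every voter uses the same permutation-invariant selector. In part (c) the length of the input identifies the voter.
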